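# ESTIMATION OF CONTINUOUS-TIME SIGNALS FROM QUANTIZED NOISY SAMPLES: TWO LEVELS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded signal $f$ is sampled at rate $W$. Independent, identically distributed noise, whose values the receiver does not know, is added to the samples, and each sum passes through the same memoryless $m$-level nonlinearity. The noise law and the nonlinearity may be designed for the rate $W$.

With two levels, no design improves on the hardlimiter. For every finite record, the worst-case mean-square error is at least of order $W^{-2\alpha/(2\alpha+1)}$ for Hölder signals of order $\alpha$, and of order $W^{-1}$ for bandlimited signals. With three levels and Gaussian noise, these errors become $O(W^{-2\alpha})$ and $e^{-cW}$, provided the record length is a sufficiently high power of the reciprocal error. These are the orders permitted by metric entropy. For Hölder signals and records of fixed duration, the best exponent is found for all but at most two values of $m$. Finally, one four-level design with discrete noise, independent of $W$ and $\alpha$, nearly attains $W^{-2\alpha}$ for every $\alpha$ from records of order $W^{2\alpha}$ samples.

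## I. INTRODUCTION

A deterministic quantizer with finitely many levels cannot distinguish all constant signals, however often it samples them. Masry and Cambanis [1], [2] removed this obstruction by adding noise on purpose. They estimated a bounded uniformly continuous signal $f$ consistently from the sequence $\operatorname{sgn}[f(k/W)+\xi_k]$, and they also considered nonmonotonic nonlinearities. Their transmitter has no memory, treats all samples alike, and shares no reference tone with the receiver.

The known error bounds for this transmitter decrease slowly. For Lipschitz signals the mean-square bound in [1] is $O(W^{-1/2})$. Masry [3] obtained $O(W^{-2/3})$, and Kumar and Prabhakaran [4] obtained $O(W^{-1})$ for bandlimited signals. By comparison, metric entropy [5] allows an unrestricted coder, at a bit rate proportional to $W$, errors of order $W^{-2}$ and $e^{-cW}$ for these two classes.

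Faster convergence has been obtained with other transmitters.

- Cvetković, Daubechies and Logan [6] use a deterministic dither known to the receiver.
- Sigma-delta modulators attain exponential accuracy by feedback [7], [8].
- Boufounos [9] obtains exponential accuracy in finite dimensions from a nonmonotonic quantizer, with random projections and dithers known to the receiver.
- Modulo converters [10], [11] are the closest to our constructions. A fixed modulo converter cannot distinguish $f$ from $f$ plus one period. It therefore needs an initialization [10], or it recovers $f$ only up to an additive constant [11].

This paper asks whether the slow rates are inherent in the transmitter of [1]. They are inherent when the output has two levels, and they are not when it has three. The reason is topological. As the input varies, the output law traces a curve in a simplex of dimension $m-1$. A finite record forces this curve to behave as if it were connected and free of self-intersections. Such a curve is short in an interval, but it can wind many times in a triangle. The winding lets the receiver follow small changes of $f$, and the statistics of the noise reveal which turn the signal is on.

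Winding curves for analog modulation, and a topological obstruction to them, go back to Shannon [12]. Here the modulating quantity is an unknown function that changes from sample to sample. Its variations can imitate the noise statistics that identify the turn, and the receivers must be built to withstand this.

## II. CONVERTERS AND ERROR BOUNDS

An *$m$-level converter* consists of a Borel function $A:\mathbb R\to\{0,\dots,m-1\}$ and a noise law. Its output is

$$Z_k=A[f(k/W)+\xi_k],\qquad k=\dots,-1,0,1,\dots,\tag{1}$$

where the $\xi_k$ are independent with the given law and $W$ is a positive integer. The receiver knows $W$, the converter and the signal class. It observes only $Z_k$, $|k|\le N$.

**Definition.** For $\alpha>0$ and $r=\lceil\alpha\rceil$, let $H(\alpha)$ be the class of real functions on $\mathbb R$ with $|f|\le1$ and

$$|f^{(r-1)}(s)-f^{(r-1)}(t)|\le|s-t|^{\alpha-r+1}.$$

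Let $B$ be the class of entire functions of exponential type at most $\pi$ that are real, with $|f|\le1$, on $\mathbb R$. For $F=H(\alpha)$ or $F=B$, put

$$R_m(F;W,N)=\inf\ \sup_{f\in F}\ \sup_{0\le t\le 1/W}E[\hat f(t)-f(t)]^2,\tag{2}$$

where the infimum is over all $m$-level converters and all estimates.

Shifting the record gives the same error at every real $t$. The quantity $R_m$ is nonincreasing in $m$ and $N$. Below, $c$ and $C$ denote positive constants, which may change from line to line and do not depend on $W$, $N$ or $f$.

**Theorem 1.** *For all $m\ge2$ and $W,N\ge1$,*

$$R_m(H(\alpha);W,N)\ge c\max\{(WN^{m-2})^{-2\alpha/(2\alpha+1)},\ W^{-2\alpha}\},\tag{3a}$$

$$R_m(B;W,N)\ge c\max\{(WN^{m-2})^{-1},\ m^{-4W}\}.\tag{3b}$$

The second terms are entropy bounds of the classical kind. The first terms are the cost of the structure (1). For $m=2$ they do not depend on $N$.

**Theorem 2.** *For all sufficiently large $W$,*

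$$R_3(H(\alpha);W,N)\le CW^{-2\alpha}\quad\text{if }N\ge W^{40\alpha},\tag{4a}$$

$$R_3(B;W,N)\le e^{-cW}\quad\text{if }N\ge e^{CW}.\tag{4b}$$

*These bounds are attained with Gaussian noise and a step function $A$, both depending on $W$ and on the class.*

**Corollary.** *Let $R_m(F;W)=\inf_N R_m(F;W,N)$. As $W\to\infty$:*

*a. $R_2(H(\alpha);W)\asymp W^{-2\alpha/(2\alpha+1)}$ and $R_2(B;W)\asymp W^{-1}$.*

*b. For every $m\ge3$, $R_m(H(\alpha);W)\asymp W^{-2\alpha}$ and $-\log R_m(B;W)\asymp W$.*

The upper bounds in part a are standard. With $A=\operatorname{sgn}$ and noise uniform on $[-1,1]$, we have $EZ_k=f(k/W)$. Local polynomial smoothing then gives the first rate, with $N=W$. A rapidly decreasing lowpass interpolation kernel gives the second, with $N=W^2$.

Long records cannot be avoided in Theorem 2. By Theorem 1, three levels need $N\ge cW^{2\alpha}$ for (4a), and exponentially large $N$ for (4b). We turn next to shorter records.

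**Theorem 3.** *Fix $m\ge3$, $\alpha>0$ and $\kappa\ge1$. For $W\le N\le W^\kappa$, put $K=(N/\log N)^{1/2}$ and*

$$\beta_*=\min\{K^{m-2},\ (K^{m-3}W^{2\alpha})^{1/3},\ (W/\log N)^\alpha\}.$$

*For all sufficiently large $W$,*

$$R_m(H(\alpha);W,N)\le C(W\beta_*^2)^{-2\alpha/(2\alpha+1)}.\tag{5}$$

*This bound is attained with Gaussian noise and a step function depending on $W$, $N$ and $\alpha$.*

**Corollary.** *Under the assumptions of Theorem 3, as $W\to\infty$:*

*a. If $N^{m-3/2}\le W^{2\alpha}$, then $R_m(H(\alpha);W,N)$ equals $(WN^{m-2})^{-2\alpha/(2\alpha+1)}$ up to powers of $\log W$.*

*b. For a record of fixed duration, $N=W$, we have, up to powers of $\log W$,*

$$R_m(H(\alpha);W,W)=\begin{cases}W^{-2\alpha(m-1)/(2\alpha+1)},& m\le2\alpha+3/2,\\ W^{-2\alpha},& m\ge2\alpha+3.\end{cases}$$

*c. $R_m(B;W,N)=(WN^{m-2})^{-1+o(1)}$. In particular, $R_m(B;W,W)=W^{-(m-1)+o(1)}$.*

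Parts a and b follow by comparing (3a) with (5). For part c, Bernstein's inequality shows that a fixed multiple of $B$ lies in $H(\alpha)$. Apply part a with $\alpha$ arbitrarily large, and compare with (3b).

For Lipschitz signals and $N=W$, the best errors with two, three and five levels are thus $W^{-2/3}$, $W^{-4/3}$ and $W^{-2}$, up to logarithms.

The noise variance in Theorems 2 and 3 tends to zero as $W$ increases. With a discrete noise law, a single converter serves all rates.

**Theorem 4.** *There is one four-level converter with the following property. For every $\alpha>0$ and $\delta>0$, there are estimates based on $N=\lceil W^{2\alpha}\rceil$ whose mean-square error, uniformly over $f\in H(\alpha)$ and $0\le t\le1/W$, is $O(W^{-2\alpha+\delta})$.*

Three matters remain open. The exponent for $N=W$ is not determined when $m\ge3$ and $2\alpha+3/2<m<2\alpha+3$. For example, with Lipschitz signals and four levels, our bounds place it between $16/9$ and $2$. The best constant $c$ in (4b) is also not determined. Finally, the receivers below search large lists, and we make no claim of computational efficiency.

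## III. PROOF OF THE LOWER BOUND

Let $p(x)=(p_z(x))_z$ be the law of $A(x+\xi_0)$. We call $p$ the *channel* of the converter. It need not be continuous. For probability vectors, write $d(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. For an interval $J$, let $d(J)$ be the $d$-diameter of $p(J)$.

We use Bernstein's inequality: a bounded function $u$ of exponential type $\tau$ satisfies $\|u'\|_\infty\le\tau\|u\|_\infty$. It follows that the Hölder seminorm of $u$ of order $\alpha$ is at most $2\tau^\alpha\|u\|_\infty$.

**Proof of Theorem 1.** Fix a converter and an estimate with worst-case error $R$.

*Step 1. An information bound.* Let $J=[x,x+\varepsilon]\subset[-\frac12,\frac12]$. Put

$$L=2W\ \text{ for }B,\qquad L=\lceil2\pi W(2\varepsilon)^{1/\alpha}\rceil\ \text{ for }H(\alpha).$$

Let $\psi(s)=(\sin\pi s/\pi s)^2$, and let $a_1,\dots,a_n$ be independent and uniform on $[0,1]$. Consider

$$f(t)=x+\varepsilon\sum_{j=1}^n a_j\psi(Wt/L-j).$$

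Since $\sum_{j\in\mathbb Z}\psi(s-j)=1$, this signal takes values in $J$. Its type is at most $2\pi W/L$, so it belongs to $F$. Also $f(jL/W)=x+\varepsilon a_j$.

Shifts of the given estimate recover each $\varepsilon a_j$ with mean-square error at most $R$, using at most $nL+2N$ outputs in all. By the Gaussian maximum-entropy bound, the mutual information between $(a_j)$ and these outputs is at least $\frac n2\log(\varepsilon^2/2\pi eR)$. For any probability vector $q$, it is at most

$$(nL+2N)\sup_{y\in J}\operatorname{KL}(p(y)\,\|\,q).$$

The uniform $q$ bounds the supremum by $\log m$. For a second choice, let $M_z=\sup_Jp_z$, choose $y_z\in J$ with $p_z(y_z)\ge M_z/2$, and put $q=m^{-1}\sum_zp(y_z)$. Then

$$q_z\ge M_z/2m,\qquad |p_z(y)-q_z|\le2\sqrt{M_z}\,d(J)\quad(y\in J).$$

Thus the chi-square divergence, and hence the Kullback–Leibler divergence, is at most $8m^2d(J)^2$. Letting $n\to\infty$ gives

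$$\tfrac12\log\frac{\varepsilon^2}{2\pi eR}\le L\min\{\log m,\ 8m^2d(J)^2\}.\tag{6}$$

For $B$, take $\varepsilon=1$. For $H(\alpha)$, take $\varepsilon=cW^{-\alpha}$ so small that $L=1$. These choices give the second terms in (3).

From now on let $\varepsilon=10\sqrt R$. We may assume $\varepsilon\le1/4$, since otherwise the theorem is immediate. By (6),

$$d(J)\ge cL^{-1/2}\tag{7}$$

for every interval $J\subset[-\frac12,\frac12]$ of length $\varepsilon$.

*Step 2. Signals can fill the jumps of $p$.* For $|k|\le N$, define

$$\phi_k(t)=\prod_{|j|\le N,\ j\ne k}\frac{\sin(\pi(t-j/W)/4N)}{\sin(\pi(k-j)/4NW)}.$$

These functions are bounded and of type at most $\pi$, and $\phi_k(j/W)=\delta_{jk}$ for $|j|\le N$. Hence there is $\delta_0>0$ such that

$$y+(y'-y)\sum_{k\in S}\phi_k\in F$$

whenever $y,y'\in[-\frac12,\frac12]$, $|y-y'|\le\delta_0$, and $S\subset\{-N,\dots,N\}$.

Include each index in $S$ independently with probability $s$. The observed outputs are then independent with common law $(1-s)p(y)+sp(y')$, while $f(0)\in\{y,y'\}$.

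Let $\Gamma(J)$ be the set of all such laws with $y,y'\in J$ and $0\le s\le1$. It contains $p(J)$. It is path-connected, because any two points of $J$ are joined by finitely many steps of size at most $\delta_0$.

*Step 3. Packing.* Let $J,J'$ be at distance at least $\varepsilon$, and let $q\in\Gamma(J)$, $q'\in\Gamma(J')$. Choosing the interval nearer to $\hat f(0)$ distinguishes the two output laws, with each error probability at most $4R/\varepsilon^2=0.04$. Their total variation distance therefore exceeds $1/2$. It is also at most $\sqrt{2N+1}\,d(q,q')$. Thus

$$d(q,q')\ge w:=\tfrac12(2N+1)^{-1/2}.$$

There are at least $1/(4\varepsilon)$ intervals of length $\varepsilon$ in $[-\frac12,\frac12]$ at mutual distances at least $\varepsilon$. By connectedness, each corresponding $\Gamma(J)$ contains at least $d(J)/2w$ points at mutual distances at least $w$.

The square roots of all these points form a $w$-separated subset of the unit sphere of $\mathbb R^m$. Such a set has at most $Cw^{-(m-1)}$ elements. With (7), this gives

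$$\varepsilon^2L\ge cN^{-(m-2)}.$$

For $B$ we have $L=2W$. For $H(\alpha)$, the bound $\varepsilon\ge cW^{-\alpha}$ from Step 1 gives $L\le CW\varepsilon^{1/\alpha}$. The first terms in (3) follow. ∎

## IV. THE RECONSTRUCTION SCHEMES

### A. Preliminaries

All estimates are clipped to $[-1,1]$. The data take finitely many values, so the choices made by the receivers raise no question of measurability. We write $g_k=g(k/W)$.

The first lemma allows us to design the channel directly.

**Lemma 1.** *Let $p$ map $[-1,1]$ to the probability vectors on $m$ letters.*

*a. If $p$ is Borel, it is the channel of a converter with discrete noise.*

*b. If $p$ is continuous, it can be approximated uniformly in total variation by channels of converters with Gaussian noise and a step function $A$.*

*Proof.* a. Put $\pi_j=m^{-1}(1-1/m)^j$ for $j\ge0$. Starting from $p(x)$, at step $j$ subtract $\pi_j$ from the first largest coordinate of the remainder, and call its index $A_j(x)$. This is possible because the remainder has total mass $m\pi_j$. Thus $p_z(x)=\sum_j\pi_j1\{A_j(x)=z\}$. Let $\xi_0=3j$ with probability $\pi_j$, and set $A(x+3j)=A_j(x)$ for $|x|\le1$.

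b. Extend $p$ by constants outside $[-1,1]$. Choose a Gaussian density $\varphi$ so narrow that $p*\varphi$ is uniformly close to $p$. Cut $\mathbb R$ into cells of length $\delta$. In each cell, let $A=z$ on a subinterval whose length is the integral of $p_z$ over that cell. Then $1\{A=z\}-p_z$ has integral zero on every cell. Its convolution with $\varphi$ is therefore bounded by $\delta\int|\varphi'|$. Let $\delta\to0$. ∎

A change of $\gamma$ in total variation per sample changes the mean-square error by at most $4(2N+1)\gamma$. It therefore suffices to prove Theorems 2 and 3 with continuous channels.

Each scheme has parameters $\beta\ge1$, $0<\theta\le1/100$, $D\ge1$, and an integer $r\ge1$. Put $\ell=8r^2D/\theta$. We require $\ell\le N$ and the following condition.

**(P)** For every $g\in F$, on each interval of length $\ell$, the function $s\mapsto\beta g(s/W)$ is within $\theta/8$ of a polynomial of degree at most $r$.

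By Taylor's formula, (P) holds for $H(\alpha)$ if

$$r=\lceil\alpha\rceil,\qquad\beta(\ell/W)^\alpha\le\theta/8.\tag{8}$$

It holds for $B$ if

$$r\le\theta W/(200D),\qquad\beta\le\theta e^r/8,\tag{9}$$

since the remainder for $g$ is then at most $(\pi\ell/W)^{r+1}/(r+1)!\le e^{-r}$.

For a pair $f,g\in F$, put

$$v(s)=\beta[f(s/W)-g(s/W)].$$

A *window* is an interval $I\subset[-N,N]$ of length $\ell$. Let $\|v\|_I$ be the maximum of $|v|$ on $I$, and $\|v\|$ its maximum on $[-N,N]$.

Call $a>0$ a *barrier* for the pair if, for each choice of sign, there is no interval of length $D$ in $[-N,N]$ throughout which $|v\pm a|\le\theta(1+a)$.

**Lemma 2.** *Assume (P).*

*a. If $s,s'$ lie in a window $I$ and $|s-s'|\le D$, then $|v(s)-v(s')|\le\theta(1+\|v\|_I)$.*

*b. The class $F$ can be divided into at most $(17\beta/\theta)^{r+1}$ groups such that $\|v\|_{[0,\ell]}<\theta$ for pairs in the same group.*

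*c. If $a$ is a barrier and $\|v\|\ge a$, then $\|v\|_I\ge a$ for every window $I$. Moreover, every window contains an interval of length $D$ throughout which one of $v$, $-v$ is at least $a-\theta(1+a)$.*

*Proof.* a. On $I$, $v$ is within $\theta/4$ of a polynomial $P$ of degree at most $r$. Markov's inequality states that $\|P'\|_I\le2r^2\|P\|_I/\ell$. Thus

$$|v(s)-v(s')|\le\theta/2+(\theta/4)(\|v\|_I+1).$$

b. The approximating polynomials on $[0,\ell]$ lie in a ball of radius $2\beta$ in a normed space of dimension $r+1$. Cover this ball by at most $(1+16\beta/\theta)^{r+1}$ balls of radius $\theta/4$.

c. Suppose $\|v\|_I<a$ for some window. Move outward from $I$ to a first point $s$ at which $|v(s)|=a$. The window that ends at $s$ and extends back toward $I$ has norm $a$. Part a then contradicts the definition of a barrier. For the last assertion, apply part a next to a point where $|v|$ attains $\|v\|_I$. ∎

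The small one-step growth in part a plays the role that a prediction filter of norm near one plays in Güntürk's construction [7].

Each receiver begins in the same way. It reserves an arithmetic progression of *tracking samples* and uses them to declare certain signals *admissible*. It then forms a *list* by choosing one admissible signal from each group that contains one. If the true signal $f$ is admissible, $g^\circ$ denotes the listed member of its group. The other samples are independent of the list and are used to choose from it.

We use Hoeffding's inequality [13]: if independent real variables $X_i$ have ranges of lengths $b_i$, then

$$\Pr\Big\{\sum_i(X_i-EX_i)\ge u\Big\}\le\exp\Big(-2u^2\big/\sum_i b_i^2\Big).$$

**Lemma 3.** *Let $S=(S_i)$ be an array of independent random vectors with $|S_i|\le C_1$. Let $\mu,\mu^\circ$ be fixed arrays with $|\mu-\mu^\circ|\ge4|\mu^\circ-ES|$, in the Euclidean norm. Then*

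$$\Pr\{|S-\mu|\le|S-\mu^\circ|\}\le\exp(-|\mu-\mu^\circ|^2/32C_1^2).$$

*Proof.* With $u=\mu-\mu^\circ$, the event implies $\langle S-ES,u\rangle\ge|u|^2/4$. Apply Hoeffding's inequality. ∎

### B. Proof of Theorem 2

Take $\theta=10^{-5}$ and $D=1000$. For $H(\alpha)$, take $r=\lceil\alpha\rceil$ and $\beta=cW^\alpha$, with $c\le1$ small enough for (8). For $B$, take $r=\lfloor\theta W/200D\rfloor$ and $\beta=\theta e^r/8$.

In both cases put $N=\lfloor\beta^{40}\rfloor$. Both $\ell$ and the logarithm of the list size are $O(\log^2\beta)$. We shall obtain mean-square error $O(\beta^{-2})$, which proves (4).

*The channel.* Identify the letters with the integers modulo 3. Let $b(u)$ be the point mass at $j\bmod3$ when $|u-j|\le0.4$, $j\in\mathbb Z$, and interpolate linearly between these intervals. Put

$$p_z(x)=[1-3\nu(x)]\,b_z(\beta x)+\nu(x),\qquad\nu(x)=(x+2)/\beta.\tag{10}$$

Call the letter $z$ *forbidden at $x$* if $\operatorname{dist}(\beta x,z+3\mathbb Z)\ge0.6$. We always have $p_z(x)\ge\nu(x)$, with equality when $z$ is forbidden at $x$.

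*Tracking.* The tracking indices are the multiples of 10. The nine indices between two consecutive multiples form a *block*.

Declare $g$ admissible if, among any 100 consecutive tracking samples, fewer than 50 have $Z_k$ forbidden at $g_k$. The true signal fails this condition with probability at most

$$(2N+1)\,2^{100}(6/\beta)^{50}=O(\beta^{-10}).$$

Put $a_0=1.5$ and $a_1=3\cdot2^{11}+1.5$. Both are barriers for every admissible pair. Indeed, on an interval violating the definition, $\operatorname{dist}(v,3\mathbb Z)\ge1.2$. Every letter is then forbidden at one of the two signal values. The interval contains 100 consecutive tracking samples, so one of the two signals is inadmissible.

Consequently, if $f$ is admissible, parts b and c of Lemma 2 give

$$\beta|f(s/W)-g^\circ(s/W)|<1.5,\qquad|s|\le N.\tag{11}$$

Say that $f$ is *near* $g$ if (11) holds with $g$ in place of $g^\circ$.

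Nearness does not reveal which letter is forbidden at a given sample, so the receiver cannot estimate $\nu$ by counting single letters. It uses words instead.

*A forbidden word.* For each $g\in F$ and each block $k_1,\dots,k_9$, there is a word $(z_1,\dots,z_9)$ with the following property: for every $f\in F$ near $g$, at least one $z_j$ is forbidden at $f_{k_j}$.

To see this, note that by Lemma 2a the values $v(k_j)$ all lie within $0.1$ of a single $s\in0.1\,\mathbb Z\cap[-1.5,1.5]$. A letter not forbidden at $f_{k_j}$ is then within $0.7$ of $\beta g_{k_j}+s$, modulo 3. At most two letters have this property. There are 31 choices of $s$. Hence at most $31\cdot2^9$ words avoid all forbidden letters for some $f$ near $g$. Since $31\cdot2^9<3^9$, the required word exists.

*Comparing two listed signals.* Fix $t\in[0,1/W]$, and let $g,g'$ be listed signals with $\beta|g(t)-g'(t)|\ge a_1$. By Lemma 2c, every window contains a block on which $\beta(g'-g)$ has constant sign and modulus at least $a_1-1$. After interchanging names if necessary, there are at least $N/2\ell$ distinct blocks on which

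$$\beta(g'_k-g_k)\ge a_1-1.$$

On each such block take the forbidden word for $g$, and put

$$c_j=\nu(g_{k_j})-1.5\beta^{-2},\qquad\Delta=(a_1-1)\beta^{-2},\qquad X_j=1\{Z_{k_j}=z_j\}-c_j.$$

Form the statistic

$$T=\prod_{j=1}^9X_j-2^{-10}\prod_{j=1}^9(X_j+\Delta).\tag{12}$$

It is bounded by an absolute constant. All expectations below are conditional on the tracking samples. With $x_j=EX_j=p_{z_j}(f_{k_j})-c_j$, independence gives

$$ET=\prod_{j=1}^9(x_j+\Delta)\Big[\prod_{j=1}^9\frac{x_j}{x_j+\Delta}-2^{-10}\Big].$$

If $f$ is near $g$, all $x_j$ are positive. At a forbidden letter, $x_j<3\beta^{-2}<2^{-11}\Delta$. Hence $ET\le-2^{-11}\Delta^9$.

If $f$ is near $g'$, then $x_j\ge\nu(f_{k_j})-c_j\ge\Delta$ for every $j$. Hence $ET\ge2^{-10}\Delta^9$.

Declare $g'$ the winner if the sum of $T$ over the selected blocks is positive, and $g$ the winner otherwise. By Hoeffding's inequality, a signal near $f$ loses this comparison with probability at most

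$$\exp(-cN\Delta^{18}/\ell)\le\exp(-c\beta^4/\ell).$$

*The estimate.* Let $\hat f(t)=\hat g(t)$, where $\hat g$ is a listed signal that loses no comparison. If there is none, let $\hat f(t)=0$.

The list has at most $\exp(C\log^2\beta)$ members. Thus, outside an event of probability $O(\beta^{-10})$, $f$ is admissible and $g^\circ$ wins all its comparisons. In that case $\hat g$ exists, and it cannot have been compared with $g^\circ$. Therefore

$$|\hat f(t)-f(t)|<(a_1+1.5)/\beta.$$

The mean-square error is $O(\beta^{-2})$. ∎

### C. Proof of Theorem 3

Associate with the $m$ letters the vertices of a fixed simplex in $\mathbb C\times\mathbb R^{m-3}$ that contains $\{|\zeta|\le2\}\times[-1,1]^{m-3}$. Let $(U_k,V_k)$ be the vertex associated with $Z_k$, and let $C_0$ bound the norms of the vertices. Barycentric coordinates allow us to specify a channel by prescribing the mean of $(U_k,V_k)$.

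*Parameters.* Put $r=\lceil\alpha\rceil$ and

$$D=C_2\log N,\qquad M=\lfloor c_1K\rfloor,\qquad\beta=c_2\beta_*,\qquad M_1=\min\{M,\lfloor\theta W^{2\alpha}/\beta^2\rfloor\}.$$

We choose $\theta$ small, then $C_2$ large, then $c_1$ small, and finally $c_2$ small. The three terms defining $\beta_*$ ensure, for small $c_2$ and large $W$, that (8) holds and that

$$M_1\ge2,\qquad2\beta+1\le M_1M^{m-3}.$$

*The channel.* Traverse the grid $\{0,\dots,M_1-1\}\times\{0,\dots,M-1\}^{m-3}$ by a back-and-forth lattice path that visits each point once and has nondecreasing first coordinate. Let $Q$ be its unit-speed parametrization. Since the path is self-avoiding,

$$\tfrac12\min\{|s-s'|,1\}\le|Q(s)-Q(s')|\le|s-s'|.\tag{13}$$

Write $Q(\beta(x+1))=(q_1(x),\tilde q(x))$ and $\lambda(x)=1+q_1(x)/M_1$. At input $x$, prescribe

$$EU_k=\lambda(x)e^{i\beta x},\qquad EV_k=\tilde q(x)/M.\tag{14}$$

When $m=3$ the second component is absent, and (14) is a plane spiral.

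Indices congruent to 0 modulo $2^r+2$ are used for tracking. Those congruent to 1 are kept for a final refinement. The remaining indices form blocks of length $2^r$. Let $n\asymp N$ be the number of complete blocks.

*Tracking.* Declare $g$ admissible if

$$\big|\operatorname{Im}\operatorname{avg}\,U_ke^{-i\beta g_k}\big|\le\theta$$

on every interval of length $D$ in $[-N,N]$, where the average is over the tracking indices in that interval.

For large $C_2$, Hoeffding's inequality shows that, except with probability $O(N^{-2\alpha})$,

$$\big|\operatorname{avg}\,[U_ke^{-i\beta f_k}-\lambda(f_k)]\big|\le\theta\tag{15}$$

on all these intervals. Condition on tracking samples for which (15) holds. Then $f$ is admissible.

Put $a_0=(4C_0+5)\theta$, which is less than 1 for small $\theta$. Every $a\in[a_0,1]$ is a barrier for $f$ and any admissible $g$. Indeed, suppose $|v\mp a|\le2\theta$ on an interval of length $D$. By (15), the average of $U_ke^{-i\beta g_k}$ is within $(2C_0+1)\theta$ of $\bar\lambda e^{\pm ia}$, for some $\bar\lambda\ge1$. Its imaginary part therefore has modulus at least $a/2-(2C_0+1)\theta>\theta$, a contradiction.

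In particular, $\|v\|<a_0$ for the pair $f,g^\circ$.

*Reading the radius without the phase.* We cancel the phase by multiplying neighboring samples, as in polynomial-phase estimation [14]. Define signs $e_j$ by

$$\sum_{j=0}^{2^r-1}e_jy^j=\prod_{i=0}^{r-1}(1-y^{2^i}).$$

The right side has a zero of order $r$ at $y=1$. Hence these signs annihilate polynomials of degree less than $r$, which is Prouhet's identity. Taylor's formula gives

$$\Big|\beta\sum_je_jf_{k+j}\Big|\le C\beta W^{-\alpha}.\tag{16}$$

Let $U^{[1]}=U$ and $U^{[-1]}=\bar U$. For the block beginning at $k$, put

$$S_k=\Big(\frac{M_1}{M}\operatorname{Re}\prod_jU_{k+j}^{[e_j]},\ V_k\Big),\qquad
\mu_k(g)=\Big(\frac{M_1}{M}\prod_j\lambda(g_{k+j}),\ \frac{\tilde q(g_k)}{M}\Big).$$

The $S_k$ are independent and uniformly bounded. Taking the real part makes the error from (16) quadratic, so

$$|ES_k-\mu_k(f)|\le C(M_1/M)\beta^2W^{-2\alpha}\le C\theta/M.$$

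Also, (13) gives $|\mu_k(f)-\mu_k(g)|\le C\|v\|/M$. For the arrays of all blocks, it follows that

$$|\mu(g^\circ)-ES|\le C\theta\sqrt n/M.\tag{17}$$

The constants in these bounds depend only on $m$ and $\alpha$.

Now let $g$ be listed, with $\|v\|\ge1$ for the pair $f,g$. By Lemma 2c, at least $c\theta n$ blocks have $v$ of constant sign and $|v|\ge1/2$.

Since $\lambda\ge1$ is nondecreasing, on each such block the two products of radii differ by at least $|\lambda(f_k)-\lambda(g_k)|$. By (13),

$$|\mu_k(f)-\mu_k(g)|\ge M^{-1}\big|(q_1,\tilde q)(f_k)-(q_1,\tilde q)(g_k)\big|\ge1/4M.$$

Thus $|\mu(g)-\mu(f)|\ge c\sqrt{\theta n}/M$, where $c$ also depends only on $m$ and $\alpha$. For small $\theta$, this dominates (17) and the bias of $S$. We obtain

$$|\mu(g)-\mu(g^\circ)|\ge\max\{4|\mu(g^\circ)-ES|,\ c\sqrt{\theta n}/M\}.$$

Let $\hat g$ minimize $|S-\mu(g)|$ over the list, with $\hat g=0$ if the list is empty. For large $W$, the list has at most $N^{\alpha(r+1)+1}$ members. By Lemma 3, each listed $g$ with $\|v\|\ge1$ is selected with probability at most

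$$\exp(-c\theta n/M^2)\le N^{-c\theta/c_1^2}.$$

Choose $c_1$ small. Except with total probability $O(N^{-2\alpha})$, we then have

$$\beta|f(u)-\hat g(u)|<1,\qquad|u|\le N/W.\tag{18}$$

*Refinement.* Condition on the samples used so far, and assume (18). Put

$$\phi=\beta(f-\hat g),\qquad h=(W\beta^2)^{-1/(2\alpha+1)},\qquad\rho=\beta h^\alpha=(Wh)^{-1/2}.$$

Since $\beta\le(W/\log N)^\alpha$, we have $h\le\beta^{-1/\alpha}\le1$ and $Wh\to\infty$.

On $[-1,1]$, the function $s\mapsto\phi(\beta^{-1/\alpha}s)$ is bounded by 1 and has Hölder seminorm at most 2. Its Taylor polynomial is therefore bounded, and so are its derivatives of order less than $r$. Composition with $e^{i\,\cdot}$ gives another function of bounded Hölder norm. Scaling back, $e^{i\phi}$ is within $C\rho$ of a polynomial of degree less than $r$ on $[-h,h]$.

Use the refinement indices with $|k/W|\le h$. Let $w_k$ be the weights that evaluate, at $t$, the least-squares polynomial fit of degree less than $r$ on these equally spaced points. They reproduce such polynomials and satisfy $|w_k|\le C/Wh$. Put

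$$\zeta=\sum_kw_k\,U_ke^{-i\beta\hat g_k}/\lambda(\hat g_k).$$

By (13) and (18), $\lambda(f_k)/\lambda(\hat g_k)=1+O(1/M_1)$. Moreover, $\rho=(\beta W^{-\alpha})^{1/(2\alpha+1)}$ and $N\ge W$, so

$$1/M_1\le1/M+C\beta^2W^{-2\alpha}\le C\rho.$$

Thus $\zeta$ estimates $e^{i\phi(t)}$ with bias $O(\rho)$ and variance $O(\rho^2)$.

Choose $\hat\phi\in[-1,1]$ so that $e^{i\hat\phi}$ is nearest to $\zeta$. Then $|\hat\phi-\phi(t)|\le C|\zeta-e^{i\phi(t)}|$. The estimate $\hat f(t)=\hat g(t)+\hat\phi/\beta$ has mean-square error at most

$$C\rho^2/\beta^2+CN^{-2\alpha}\le Ch^{2\alpha}.$$

This is (5). ∎

### D. Proof of Theorem 4

Use the vertices $(U_k,V_k)\in\mathbb C\times\mathbb R$ of Section C, with $m=4$. At input $x$, prescribe

$$EU_k=\Phi(x)=\sum_{l\ge1}8^{-l}e^{i\beta_lx},\qquad EV_k=x,\qquad\beta_l=8^{l^2}.\tag{19}$$

Lemma 1a realizes this channel by one converter, independent of $W$ and $\alpha$.

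Fix $0<\gamma<\alpha$. Let $j$ be the largest index with $\beta_j\le W^{\alpha-\gamma}$, and put

$$\beta=\beta_j,\qquad\eta=8^{-j},\qquad\theta=\eta^3,\qquad D=\eta^{-3},\qquad r=\lceil\alpha\rceil.$$

Since $j\asymp\sqrt{\log W}$, we have $\beta=W^{\alpha-\gamma-o(1)}$, $\eta=W^{-o(1)}$ and $\ell=W^{o(1)}$. Thus (8) holds for large $W$.

*Tracking.* Use the even indices. Declare $g$ admissible if, on every interval of length $D$ in $[-N,N]$,

$$\big|\operatorname{avg}\,[U_k-\Phi(g_k)]e^{-i\beta g_k}\big|\le\eta/2.$$

The true signal fails with probability at most $CNe^{-c/\eta}$, which is smaller than every negative power of $W$. Suppose it is admissible.

Let $a_1$ be an odd multiple of $\pi$ nearest to $\eta^{-7/4}$. We claim that $\pi$ and $a_1$ are barriers for $f$ and any admissible $g$. On an interval violating this claim, $e^{iv}=-1+o(\eta)$ and $|v|\le a_1+1$. Write

$$[U_k-\Phi(g_k)]e^{-i\beta g_k}=[U_k-\Phi(f_k)]e^{-i\beta f_k}e^{iv(k)}+[\Phi(f_k)-\Phi(g_k)]e^{-i\beta g_k}.$$

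The average of the first term has modulus at most $\eta/2+o(\eta)$. In the second term:

- the index $l=j$ contributes $-2\eta+o(\eta)$;
- the indices $l>j$ contribute at most $2\eta/7$ in modulus;
- the indices $l<j$ contribute at most $(a_1+1)\sum_{l<j}8^{-l}\beta_l/\beta=O(a_1\eta^3)=o(\eta)$.

The whole average therefore has modulus greater than $\eta$ for large $W$. This contradicts the admissibility of $g$ and proves the claim.

*Selection.* Let $\hat g$ minimize $\sum(V_k-g_k)^2$ over the list, the sum being over the $n\asymp N$ odd indices. Take $\hat g=0$ if the list is empty. In Lemma 3, take $S_k=V_k$ and $\mu_k(g)=g_k$.

The barrier at $\pi$ gives $|\mu(g^\circ)-ES|\le\pi\sqrt n/\beta$. If a listed $g$ has $\|v\|\ge a_1$, Lemma 2c gives $|v(k)|\ge a_1/2$ at $c\theta n$ or more odd indices. Hence

$$|\mu(g)-ES|\ge ca_1\sqrt{\theta n}/\beta\ge c\eta^{-1/4}\sqrt n/\beta.$$

For large $W$, Lemma 3 shows that this $g$ is selected with probability at most

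$$\exp(-cn/\beta^2)\le\exp(-cW^{2\gamma}).$$

The list has polynomial size in $W$. Therefore, outside an event whose probability is smaller than every negative power of $W$,

$$|\hat g(t)-f(t)|<a_1/\beta=W^{-\alpha+\gamma+o(1)}.$$

Taking $\hat f=\hat g$ and $\gamma<\delta/2$ completes the proof. ∎
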